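# Worst-Case Energy Efficiency of Relay Precoders for Cooperative MIMO-AF Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relay precoders for multiple-input multiple-output (MIMO) amplify-and-forward (AF) systems with a direct link are usually assessed by simulation. This paper asks what they guarantee on every channel. We fix the source precoder and consider a relay with $n\ge2$ antennas and full channel knowledge. We prove that the closed-form precoder of Héliot and Tafazolli, which accounts for the direct link, loses a factor of exactly $n$ in worst-case energy efficiency (EE). The classic precoder, which ignores this link, loses a factor of exactly 2. We then recast relay rate maximization, without loss, as a maximum-volume problem. This yields a precoder that obtains at least half of the rate that the relay can add. The better of this precoder and the classic one is within a factor $3/2$ of the optimal EE under any sum power limit. Finally, without a power limit, every precoder whose streams are uncorrelated and individually optimal obtains at least a quarter of the EE gain that the relay can bring. No larger fraction holds for all $n$.**

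***Index Terms*—Energy efficiency, precoding, cooperative communication, MIMO, amplify-and-forward, approximation guarantee.**

## I. INTRODUCTION

A relay consumes power, so it improves the energy efficiency (EE) of a link only if it forwards information that the destination does not already have. When a direct link (DL) is present, a multi-antenna amplify-and-forward (AF) relay must therefore choose what to forward as well as how strongly to amplify it.

Without a DL, the classic precoder, built from the singular vectors of the two hops, is optimal for rate [2], [3] and for EE [4]. The case with a DL was left open in [2]. Héliot and Tafazolli [1] proposed a gradient-based search for it, together with a closed-form precoder that takes the DL into account. In their simulations, where the source is also optimized, this precoder stays within 4% of the numerical search, while the classic structure can lose more than 6%. The same DL-aware structure is stated to be rate-optimal, for an isotropic source, in [5, Theorem 1]. For multicarrier systems, subcarrier pairing is shown in [6] to be optimal among unitary relay matrices. To our knowledge, no multiplicative guarantee is known for the rate or the EE that a relay adds to a general MIMO link.

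In this paper, we ask how much of the benefit of the relay these designs are certain to obtain, and whether other designs can be certain of more. Table I gives the answer for a fixed source precoder. In the worst case, the ranking observed in [1] is reversed, and neither closed form secures any of the EE gain. The optimality statement of [5] therefore does not hold in general. Two new designs do carry guarantees. The first comes from an exact reformulation of the relay problem, which also extends the optimality of pairing from unitary to arbitrary relay matrices.

**TABLE I: Worst-case performance, for a fixed source precoder and $n\ge2$**

| Relay precoder | Optimal EE / achieved EE | Guaranteed share of the EE gain |
|---|---|---|
| DL-aware closed form [1], [5] | $n$ (sharp) | 0 |
| Classic closed form [2], [3] | 2 (sharp) | 0 |
| Arbitrary local optimum | at least 2 | 0 |
| Better of Algorithm 1 and classic | at most $3/2$ | not claimed |
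| Limit points of Algorithm 2 (no power limit) | at most $3/2$ | at least $1/4$ |

Section II sets up the model. Section III states the guarantees and the two algorithms. Section IV gives the channels that show sharpness, and discusses complexity. Section V concludes, and the longer proofs are in the Appendix.

*Notation:* $(\cdot)^\dagger$ is the conjugate transpose, $\preceq$ is the positive semidefinite order, $\lambda_k(\cdot)$ is the $k$-th largest eigenvalue, and $[a]_+=\max\{a,0\}$. The classical matrix inequalities that we use by name can be found in [7].

## II. COOPERATIVE MIMO-AF FRAMEWORK

### A. System Model

We use the two-phase system of [1], with unit noise variances, unit bandwidth and rates in nats. The source–destination, source–relay and relay–destination channels are $\mathbf H_0$, $\mathbf H_1$ and $\mathbf H_2\neq\mathbf 0$. The source precoder $\mathbf R$ is fixed except in Section III-E. The relay precoder $\mathbf G$ is any complex $n\times n$ matrix.

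Let $\mathbf J=\mathbf R^\dagger\mathbf H_0^\dagger\mathbf H_0\mathbf R$ and $\mathbf Z=\mathbf G^\dagger\mathbf H_2^\dagger\mathbf H_2\mathbf G$. The rate is
$$\ln\det\left(\mathbf I+\mathbf J+\mathbf R^\dagger\mathbf H_1^\dagger\mathbf Z(\mathbf I+\mathbf Z)^{-1}\mathbf H_1\mathbf R\right)=R_0+g(\mathbf Z),\tag{1}$$
where $R_0=\ln\det(\mathbf I+\mathbf J)$ is the DL rate and $g$ is the rate added by the relay. Define
$$\boldsymbol\Phi=\mathbf I+\mathbf H_1\mathbf R\mathbf R^\dagger\mathbf H_1^\dagger,\qquad \mathbf C=\mathbf H_1\mathbf R(\mathbf I+\mathbf J)^{-1}\mathbf R^\dagger\mathbf H_1^\dagger,\qquad\boldsymbol\Upsilon=\mathbf I+\mathbf C .$$
The matrices $\boldsymbol\Phi$ and $\boldsymbol\Upsilon$ are the covariances of the relay input before and after conditioning on the DL observation, and $\mathbf I\preceq\boldsymbol\Upsilon\preceq\boldsymbol\Phi$. Then
$$g(\mathbf Z)=\ln\frac{\det(\mathbf I+\boldsymbol\Upsilon\mathbf Z)}{\det(\mathbf I+\mathbf Z)}=\ln\det\mathbf T_{\mathbf Z},\qquad \mathbf T_{\mathbf Z}=\mathbf I+\mathbf C^{1/2}\mathbf Z(\mathbf I+\mathbf Z)^{-1}\mathbf C^{1/2}.\tag{2}$$
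Both $\mathbf T_{\mathbf Z}$ and $g$ are nondecreasing and concave in $\mathbf Z$, and $g\le\ln\det\boldsymbol\Upsilon$.

Let $g_\Phi$ be the rate without a DL, i.e. the first expression in (2) with $\boldsymbol\Phi$ in place of $\boldsymbol\Upsilon$. From (1) and (2),
$$g\le g_\Phi\le R_0+g,\qquad \ln\det\boldsymbol\Phi-\ln\det\boldsymbol\Upsilon\le R_0.\tag{3}$$
The last inequality follows from the previous one by taking $\mathbf Z=t\mathbf I$ and $t\to\infty$.

### B. Energy Efficiency and EE Gain

The relay transmit power is $P=\operatorname{tr}(\mathbf G\boldsymbol\Phi\mathbf G^\dagger)$, and it is limited to $P^{\max}\in(0,\infty]$. Let $P_0>0$ be all the remaining consumed power, in units of relay transmit power. It is nondecreasing in $\operatorname{tr}(\mathbf R\mathbf R^\dagger)$. The EE, which is proportional to $1/E_b$ in [1], is
$$\eta(\mathbf G)=\frac{R_0+g(\mathbf Z)}{P_0+P}.$$
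Its maximum is $\eta^\star$, and a silent relay gives $\eta_0=R_0/P_0$. We call $\eta(\mathbf G)-\eta_0$ the *EE gain* of $\mathbf G$. It is measured at equal source precoder and circuit power.

### C. Relay Streams

Write $\mathbf H_2^\dagger\mathbf H_2=\mathbf V_2\operatorname{diag}(\Lambda_j)\mathbf V_2^\dagger$, with $\Lambda_1\ge\dots\ge\Lambda_n$ and $r=\operatorname{rank}\mathbf H_2$. *Stream* $j$ is the $j$-th row $\mathbf f_j^\dagger$ of $\mathbf V_2^\dagger\mathbf G$. Rows $j>r$ only waste power and are set to zero. With $\mathbf z_j=\sqrt{\Lambda_j}\,\mathbf f_j$ and stream powers $p_j=\mathbf f_j^\dagger\boldsymbol\Phi\mathbf f_j$, we have
$$\mathbf Z=\sum_j\mathbf z_j\mathbf z_j^\dagger,\qquad x_j:=\mathbf z_j^\dagger\boldsymbol\Phi\mathbf z_j=\Lambda_jp_j,\qquad P=\sum_jp_j.$$
We call $\mathbf G$ *decorrelated* if $\mathbf z_j^\dagger\boldsymbol\Phi\mathbf z_k=0$ for $j\ne k$ and $x_1\ge\dots\ge x_n$. The following reduction is standard (cf. [8]).

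*Proposition 1:* Every precoder can be replaced by a decorrelated one with the same $\mathbf Z$ and no more power.

*Proof:* Write $\boldsymbol\Phi^{1/2}\mathbf Z\boldsymbol\Phi^{1/2}=\sum_{j\le r}x_j'\mathbf u_j\mathbf u_j^\dagger$ with orthonormal $\mathbf u_j$ and nonincreasing $x'_j$. Set $\mathbf z_j'=\sqrt{x_j'}\,\boldsymbol\Phi^{-1/2}\mathbf u_j$. The $x_j'$ are the eigenvalues of the Gram matrix $[\mathbf z_j^\dagger\boldsymbol\Phi\mathbf z_k]$, so they majorize its diagonal $(x_j)$. As $1/\Lambda_j$ is nondecreasing, $\sum_{j\le r} x_j'/\Lambda_j\le\sum_{j\le r} x_j/\Lambda_j$. ∎

## III. EE GUARANTEES FOR RELAY PRECODING

### A. Existing Closed-Form Precoders

Let $\mathbf U_\Upsilon$ and $\mathbf U_\Phi$ contain the eigenvectors of $\boldsymbol\Upsilon$ and $\boldsymbol\Phi$, by decreasing eigenvalue. With $\widehat{\mathbf G}$ diagonal and nonnegative, the DL-aware structure of [1, Eq. (38)] and the classic structure are, respectively,
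$$\mathbf G^+=\mathbf V_2\widehat{\mathbf G}^{1/2}\mathbf U_\Upsilon^\dagger,\qquad \mathbf G^\diamond=\mathbf V_2\widehat{\mathbf G}^{1/2}\mathbf U_\Phi^\dagger .$$
Let $\eta^+$ and $\eta^\diamond$ be their EEs when $\widehat{\mathbf G}$ is optimized.

We use one result of [2], [3]. For any $\boldsymbol\Phi\succeq\mathbf I$, with eigenvalues $\phi_1\ge\dots\ge\phi_n$, the maximum of $g_\Phi$ at relay power at most $P$ is attained by the classic structure and equals
$$\max_{\sum p_j\le P}\ \sum_j\ln\left(1+\frac{(\phi_j-1)\Lambda_jp_j}{\phi_j+\Lambda_jp_j}\right).\tag{4}$$
Let $\mathbf G^{\rm RL}$ be the classic precoder that maximizes the relay-link-only ratio $g_\Phi/(P_0+P)$, and let $\eta^{\rm RL}$ be that maximum. By (3), $\eta(\mathbf G^{\rm RL})\ge\eta^{\rm RL}$.

*Proposition 2:* For all channels, $P_0$ and $P^{\max}$,
$$\eta^\star\le n\,\eta^+\qquad\text{and}\qquad\eta^\star\le2\,\eta^\diamond .$$
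For every $n\ge2$, neither constant can be lowered. Each is approached on channels where the corresponding precoder has zero EE gain.

The bounds are proved in Section A of the Appendix. Examples 1 and 2 in Section IV show sharpness.

### B. Exact Stream-Wise Formulation

For $x\ge0$, let
$$\mathbf T(x)=\mathbf T_{x\boldsymbol\Phi^{-1}}=\mathbf I+x\,\mathbf C^{1/2}(\boldsymbol\Phi+x\mathbf I)^{-1}\mathbf C^{1/2}.$$
For a nonsingular $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]$, define
$$V(\mathbf Y,\mathbf x)=\ln\frac{|\det\mathbf Y|^2}{\prod_j\mathbf y_j^\dagger\mathbf T(x_j)^{-1}\mathbf y_j}.$$

*Proposition 3:* For every $P\ge0$, the largest value of $g$ at relay power at most $P$ is
$$\max_{\sum p_j\le P}\ \max_{\mathbf Y}\ V\big(\mathbf Y,(\Lambda_1p_1,\dots,\Lambda_np_n)\big).\tag{5}$$
Moreover, for any $\mathbf Y$ and $x_j=\Lambda_jp_j$, the streams
$$\mathbf z_j\propto(\boldsymbol\Phi+x_j\boldsymbol\Upsilon)^{-1}\mathbf C^{1/2}\mathbf y_j,\qquad\mathbf z_j^\dagger\boldsymbol\Phi\mathbf z_j=x_j,\tag{6}$$
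achieve $g\ge V(\mathbf Y,\mathbf x)$. Here $\mathbf z_j=\mathbf 0$ if $\mathbf C\mathbf y_j=\mathbf 0$.

See Section B of the Appendix for the proof. The inequality $g\ge V$ is the usual lower bound on rate through per-stream mean square errors. The new point is that it loses nothing at the optimum. The relay problem thus amounts to choosing one vector from each of $n$ ellipsoids so as to span the largest volume, a type of problem studied in [9].

*Corollary 1:* If $\boldsymbol\Upsilon$ and $\boldsymbol\Phi$ commute, then for any $P^{\max}$ some precoder $\mathbf V_2\widehat{\mathbf G}^{1/2}\mathbf U^\dagger$ is EE-optimal, where $\mathbf U$ is a suitably ordered common eigenbasis.

*Proof:* In a common eigenbasis, with eigenvalues $\upsilon_i$ and $\phi_i$, the matrix $\mathbf T(x)$ is diagonal with entries
$$t_i(x)=\frac{\phi_i+x\upsilon_i}{\phi_i+x}.\tag{7}$$
Fix $\mathbf x$. By duality for the assignment problem, there are numbers with $a_i+b_j\ge\ln t_i(x_j)$ for all $i,j$ and
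$$\sum_ia_i+\sum_jb_j=\max_\pi\sum_j\ln t_{\pi(j)}(x_j),$$
the maximum being over permutations. With $\boldsymbol\Omega=\operatorname{diag}(e^{a_i})$, we have $\mathbf T(x_j)^{-1}\succeq e^{-b_j}\boldsymbol\Omega^{-1}$. Hadamard's inequality for $\mathbf Y^\dagger\boldsymbol\Omega^{-1}\mathbf Y$ then gives $V\le\sum a_i+\sum b_j$. This value is reached by forwarding eigenmode $\pi(j)$ on stream $j$, for the maximizing $\pi$. ∎

The corollary covers single-antenna multicarrier relaying with any per-subcarrier source powers. It is related to Fiedler's bound on the determinant of a sum [10], but concerns a ratio of two determinants, for which sorting need not give the best pairing.

### C. Deflation Precoder

Let $\mu_j(x)=\lambda_j(\mathbf T(x))\ge1$, and define
$$h(\mathbf p)=\sum_j\ln\mu_j(\Lambda_jp_j),\qquad \eta^{\rm D}=\max_{\sum p_j\le P^{\max}}\frac{R_0+h(\mathbf p)}{P_0+\sum_jp_j}.\tag{8}$$
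The function $h$ is separable, and it reduces to the objective in (4) when there is no DL.

**Algorithm 1: Deflation Precoder, $\mathbf G^{\rm D}$**

1. Choose $\mathbf p$ that attains (8), and set $x_j=\Lambda_jp_j$.
2. For $j=1,\dots,n$, choose a unit vector $\mathbf u_j\perp\mathbf u_1,\dots,\mathbf u_{j-1}$ that maximizes $\mathbf u_j^\dagger\mathbf T(x_j)\mathbf u_j$.
3. Set $\mathbf z_j\propto(\boldsymbol\Phi+x_j\mathbf I)^{-1}\mathbf C^{1/2}\mathbf u_j$ with $\mathbf z_j^\dagger\boldsymbol\Phi\mathbf z_j=x_j$, or $\mathbf z_j=\mathbf 0$ if $\mathbf C\mathbf u_j=\mathbf 0$.

*Proposition 4:* For any $\mathbf p$, steps 2 and 3 give $g\ge h(\mathbf p)$. Conversely, every decorrelated precoder with stream powers $\mathbf p$ has $g\le2h(\mathbf p)$. Hence, with $\mathbf p$ maximizing $h$, deflation obtains at least half of the largest added rate at every relay power. Moreover, for any $P^{\max}$,
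$$\eta^\star\le\eta^{\rm D}+\tfrac12\eta^{\rm RL}\le\tfrac32\max\{\eta(\mathbf G^{\rm D}),\eta(\mathbf G^{\rm RL})\}.\tag{9}$$

See Section C of the Appendix for the proof.

### D. Row-Optimal Precoders

Half of the added rate need not give any share of the EE gain, because the gain is what remains after the relay power has been paid for. A different argument is needed.

Assume in this subsection that $P^{\max}=\infty$ and $R_0>0$. We call $\mathbf G$ *row-optimal* if it is decorrelated and no change of a single stream increases $\eta$.

*Proposition 5:* Every row-optimal precoder satisfies
$$\eta(\mathbf G)-\eta_0\ \ge\ \tfrac14\,(\eta^\star-\eta_0).$$
No constant larger than $1/4$ is valid for all $n$.

The bound is proved in Section D of the Appendix, and Example 4 shows sharpness. Comparing a local optimum with its superposition on the global optimum is an idea from submodular maximization [11]. Submodularity is not assumed here. A determinantal inequality and the concavity of $g$ take its place.

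Row optimality can be tested one stream at a time. Let $\mathbf Z_j=\mathbf Z-\mathbf z_j\mathbf z_j^\dagger$. By (2), for a given $x_j$ the best $\mathbf z_j$ is a dominant generalized eigenvector of the pair
$$\boldsymbol\Phi+x_j(\boldsymbol\Upsilon^{-1}+\mathbf Z_j)^{-1},\qquad\boldsymbol\Phi+x_j(\mathbf I+\mathbf Z_j)^{-1}.\tag{10}$$
Only a global search over the scalar $x_j$ remains.

**Algorithm 2: Row-Wise Refinement**

1. Start from the better of $\mathbf G^{\rm D}$ and $\mathbf G^{\rm RL}$.
2. Decorrelate the precoder as in Proposition 1.
3. Make the single-stream change that increases $\eta$ most, and return to step 2.

*Corollary 2:* The decorrelated iterates have limit points, and each of them satisfies both $\eta\ge\frac23\eta^\star$ and $\eta-\eta_0\ge\frac14(\eta^\star-\eta_0)$.

*Proof:* The EE is nondecreasing along the iterates and at least $\eta_0>0$. As $g$ is bounded, the iterates are bounded and their EE converges. Every limit point is decorrelated. If a new stream improved a limit point, it would improve all nearby iterates by a fixed amount, which contradicts convergence. Limit points are thus row-optimal, and Propositions 4 and 5 apply. ∎

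### E. Joint Source and Relay Precoding

Suppose that $\mathbf R$ is also optimized, under a limit on $\operatorname{tr}(\mathbf R\mathbf R^\dagger)$, and let $\eta^{\star\star}$ be the joint optimum. The factors 2 and $3/2$ carry over, since they hold for every $\mathbf R$. The factor $n$ improves to a constant.

*Proposition 6:* For all channels and power limits, $\eta^{\star\star}\le3\max_{\mathbf R}\eta^+(\mathbf R)$.

See Section E of the Appendix for the proof. Optimizing the source, as is done in the simulations of [1], thus protects $\mathbf G^+$ from its worst behavior. These statements compare structures. They do not provide an algorithm for finding the best $\mathbf R$.

## IV. WORST-CASE CHANNELS AND DISCUSSIONS

### A. Examples

Any pair $\mathbf I\prec\boldsymbol\Upsilon\preceq\boldsymbol\Phi$ arises from a system with $n$ antennas per node and $\mathbf R=\mathbf I$. Indeed, take
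$$\mathbf H_1=(\boldsymbol\Phi-\mathbf I)^{1/2},\qquad\mathbf H_0=(\mathbf H_1\mathbf C^{-1}\mathbf H_1-\mathbf I)^{1/2},\qquad \mathbf H_2=\operatorname{diag}(\sqrt{\Lambda_j}),$$
which gives $R_0=\ln\det(\boldsymbol\Phi-\mathbf I)-\ln\det\mathbf C$. All the examples have $P^{\max}=\infty$. In the first three, $P_0=1$, $L\to\infty$ and $\eta_0=R_0=\ln L+O(1)$. Examples 2 and 3 extend to $n>2$ by adding modes with $\upsilon_i=\phi_i=2$ and $\Lambda_i=0$.

*Example 1 (factor $n$):* Let $\mathbf D$ be diagonal with distinct entries in $[1,2]$, and let $\mathbf 1$ be the all-ones vector. Take
$$\boldsymbol\Upsilon=L\mathbf D,\qquad\boldsymbol\Phi=\boldsymbol\Upsilon+L^2\mathbf 1\mathbf 1^\dagger,\qquad\Lambda_j=L .$$
The DL has rank one, but its signal dominates every eigenmode of $\boldsymbol\Upsilon$. For $\mathbf G^+$, with any pairing, $\mathbf Z$ is diagonal and
$$g\le\sum_i Lp_i\,C_{ii}/\Phi_{ii}\le2P .$$
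Once $R_0>2$, the relay is therefore switched off and $\eta^+=\eta_0$.

Now let $\boldsymbol\Pi$ project onto $\mathbf 1^\perp$, and take $\mathbf Z=q\boldsymbol\Pi$ with $q=1/\ln L$. Then $P\le2nq\to0$ and
$$g\ge(n-1)\ln\frac{1+Lq}{1+q}=(n-1-o(1))\ln L .$$
Hence $\eta^\star/\eta^+\to n$. The same channels show that the structure of [5, Theorem 1], whose receive basis is also $\mathbf U_\Upsilon$, does not maximize the rate.

*Example 2 (factor 2):* Take $\boldsymbol\Phi=\operatorname{diag}(L^3,L)$, $\boldsymbol\Upsilon=\operatorname{diag}(L^2,L)$ and $(\Lambda_1,\Lambda_2)=(L,0)$. The classic precoder forwards the first mode, so $g\le P$ and the relay is switched off. Forwarding the second mode with power $1/\ln L$ gives $g=(1-o(1))\ln L$. Hence $\eta^\star/\eta^\diamond\to2$.

*Example 3 (local optimum):* Take $\boldsymbol\Phi=\operatorname{diag}(2,L^3)$, $\boldsymbol\Upsilon=\operatorname{diag}(2,L^2)$ and $(\Lambda_1,\Lambda_2)=(L^2,0)$. There is one stream, and $g\le\max_i\ln t_i(x_1)$, with $t_i$ as in (7).

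The best precoder on the first mode has EE gain at most $\ln2$. Its stationarity condition, $(1+x_1)(2+x_1)=L^2/\eta$, gives $x_1\sim L/\sqrt{\ln L}$. There, $t_1\to2$ and $t_2\to1$, so this precoder is a local maximum of $\eta$ among all matrices. The second mode, with power $1/\ln L$, has EE gain $(1-o(1))\ln L$. Convergence of a gradient search therefore certifies no share of the gain.

*Example 4 (fraction $1/4$):* Fix $0<\delta<1$. Set $\delta_j=\delta^{n+1-j}$, $\rho_j=1+\delta_j$ and $s_j=1+(2+\delta)\delta_j$. Take diagonal matrices with
$$\phi_j=\delta_j^{-2},\qquad C_{jj}=\epsilon\phi_js_j^2,\qquad\Lambda_j=1/(\epsilon\rho_j^2),$$
and let $\epsilon\to0$. Then $\epsilon^{-1}\ln t_i(x)\to\phi_is_i^2x/(\phi_i+x)$ uniformly in $x\ge0$. In units of $\epsilon$, the largest contribution of stream $j$ to $g-P$ has the following limits.

- On an unused mode $i$, it is $\phi_i[s_i-\rho_j]_+^2$. This equals $(1+\delta)^2$ for $i=j$, and 4 for $i=j+1$.
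- On a mode $i\ne j$ that already carries stream $i$ at its best power, it is $\phi_i(s_i/\rho_i)[\rho_i-\rho_j]_+^2\le s_i/\rho_i<(1+\delta)^2$.

Let $\mathbf G$ place each stream $j$ on mode $j$ at its best power. Let $S$ be its value of $g-P$, and set $P_0=R_0+S$, so that $\eta(\mathbf G)=1$. The matrices in (10) are diagonal, so a best replacement stream lies on a single mode. The limiting values $x_j=(1+\delta)/(\delta_j\rho_j)$ are decreasing. Thus $\mathbf G$ is row-optimal for small $\epsilon$, and its EE gain is
$$S/P_0\sim n(1+\delta)^2\epsilon/P_0 .$$

Now place stream $j$ on mode $j+1$ for each $j<n$, and switch off stream $n$. This uses power $O(\epsilon)$. Since $\eta_0\le1$ and $P_0\to\infty$, its EE gain is at least $(g-P)/(P_0+P)\sim4(n-1)\epsilon/P_0$. The ratio of the two gains approaches $1/4$ as $\delta\to0$ and $n\to\infty$.

### B. Complexity Analysis

Steps 2 and 3 of Algorithm 1 take $O(n^4)$ operations. For finite $P^{\max}$, step 1 can be solved within a factor $(1+\varepsilon)^2$, for $0<\varepsilon<1$, as follows.

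For $s\ge1$, we have $\mathbf 0\preceq\mathbf T(x)-\mathbf I\preceq\mathbf T(sx)-\mathbf I\preceq s(\mathbf T(x)-\mathbf I)$. Hence $\ln\mu_j$ is nondecreasing, and $\ln\mu_j(sx)\le s\ln\mu_j(x)$. Given a budget $P$, divide the best powers by $1+\varepsilon$ and round them up to multiples of $\varepsilon P/((1+\varepsilon)n)$. This respects the budget and reduces $h$ by a factor of at most $1+\varepsilon$. Dynamic programming finds the best point of this grid with $O(n^2/\varepsilon)$ eigendecompositions and $O(n^3/\varepsilon^2)$ further operations.

It suffices to try the budgets $P^{\max}(1+\varepsilon)^{-k}$, $k\ge0$, down to the first one below $\varepsilon P_0$. This costs another factor $1+\varepsilon$. The ratio $\frac32(1+\varepsilon)^2$ is thus reached with a number of operations polynomial in $n$, $1/\varepsilon$ and $\ln(2+P^{\max}/P_0)$.

We do not have a bound on the number of iterations of Algorithm 2.

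## V. CONCLUSION

For a fixed source precoder, the DL-aware and classic closed-form relay precoders lose factors of exactly $n$ and 2 in worst-case EE, and both can miss the entire gain of the relay. An exact maximum-volume formulation leads to a design that is within $3/2$ of the optimum, and shows that pairing is optimal when $\boldsymbol\Upsilon$ and $\boldsymbol\Phi$ commute. Without a power limit, row optimality secures a quarter of the EE gain, and this constant is sharp. We do not know whether the constants $3/2$ in Proposition 4 and 3 in Proposition 6 are sharp.

## APPENDIX

### A. Proof of the Bounds in Proposition 2

*Proof:* Let an optimal precoder have power $P$, and put $x=\Lambda_1P$. Since $\operatorname{tr}(\boldsymbol\Phi\mathbf Z)\le x$, we have $\mathbf Z\preceq x\boldsymbol\Phi^{-1}$. Let $\upsilon=\lambda_1(\boldsymbol\Upsilon)$, and let $k_1\ge\dots\ge k_n\ge1$ be the eigenvalues of $\boldsymbol\Upsilon^{-1}\boldsymbol\Phi$. Using $\mathbf I\succeq\boldsymbol\Upsilon/\upsilon$,
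$$g(\mathbf Z)\le\ln\frac{\det(\boldsymbol\Phi+x\boldsymbol\Upsilon)}{\det(\boldsymbol\Phi+x\mathbf I)}\le\sum_mf(k_m),\qquad f(k)=\ln\frac{k+x}{k+x/\upsilon}.$$
The function $f$ is nonincreasing, while $f(k)+\ln k$ is nondecreasing. By (3), $\sum_m\ln k_m\le R_0$. Therefore
$$g(\mathbf Z)\le nf(k_1)+\sum_{m\ge2}\ln(k_1/k_m)\le nf(k_1)+(n-1)R_0 .$$

Consider the precoder $\mathbf G^+$ that puts all the power $P$ on the first column $\mathbf u$ of $\mathbf U_\Upsilon$. It adds the rate $g^+=f(\mathbf u^\dagger\boldsymbol\Phi\mathbf u/\upsilon)\ge f(k_1)$. Hence $R_0+g(\mathbf Z)\le n(R_0+g^+)$ at equal power, which gives $\eta^\star\le n\eta^+$.

For the classic structure, (3) gives $\eta^\star\le\eta_0+\eta^{\rm RL}$, and each term is at most $\eta^\diamond$. ∎

### B. Proof of Proposition 3

*Proof:* The matrix inversion lemma gives
$$\mathbf T_{\mathbf Z}^{-1}=\mathbf I-\mathbf C^{1/2}\mathbf Z(\mathbf I+\boldsymbol\Upsilon\mathbf Z)^{-1}\mathbf C^{1/2}.\tag{11}$$

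*1) Achievability:* For the streams in (6), $1+\mathbf z_j^\dagger\boldsymbol\Upsilon\mathbf z_j=\mathbf z_j^\dagger(\boldsymbol\Phi+x_j\boldsymbol\Upsilon)\mathbf z_j/x_j$ whenever $\mathbf z_j\ne\mathbf 0$. Since $\mathbf Z\succeq\mathbf z_j\mathbf z_j^\dagger$, monotonicity and (11) yield
$$\begin{aligned}\mathbf y_j^\dagger\mathbf T_{\mathbf Z}^{-1}\mathbf y_j&\le\|\mathbf y_j\|^2-\frac{|\mathbf z_j^\dagger\mathbf C^{1/2}\mathbf y_j|^2}{1+\mathbf z_j^\dagger\boldsymbol\Upsilon\mathbf z_j}\\&=\|\mathbf y_j\|^2-x_j\mathbf y_j^\dagger\mathbf C^{1/2}(\boldsymbol\Phi+x_j\boldsymbol\Upsilon)^{-1}\mathbf C^{1/2}\mathbf y_j=\mathbf y_j^\dagger\mathbf T(x_j)^{-1}\mathbf y_j .\end{aligned}$$
This also holds when $\mathbf z_j=\mathbf 0$. Hadamard's inequality for $\mathbf Y^\dagger\mathbf T_{\mathbf Z}^{-1}\mathbf Y$ gives $g\ge V(\mathbf Y,\mathbf x)$.

*2) Converse:* By Proposition 1, we may take $\mathbf Z=\boldsymbol\Phi^{-1/2}\mathbf U\operatorname{diag}(\mathbf x)\mathbf U^\dagger\boldsymbol\Phi^{-1/2}$ with $\mathbf U$ unitary. It suffices to show that $\max_{\mathbf U}g\le\max_{\mathbf Y}V$ for each $\mathbf x$.

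The columns of $\mathbf Y$ can be normalized, so both sides are continuous in $(\mathbf C,\mathbf x)$. The argument below does not use $\boldsymbol\Upsilon\preceq\boldsymbol\Phi$. We may thus assume that $\mathbf C\succ\mathbf 0$ and that the $x_j$ are positive and distinct. Let $\mathbf U$ be a maximizer, and put
$$\mathbf N=\operatorname{diag}(1/x_j),\quad\mathbf B=\mathbf U^\dagger\boldsymbol\Phi^{-1}\mathbf U,\quad\mathbf K=\mathbf C^{1/2}\boldsymbol\Phi^{-1/2}\mathbf U,\quad\mathbf A=\mathbf B+\mathbf K^\dagger\mathbf K .$$
Then $g=\ln\det(\mathbf N+\mathbf A)-\ln\det(\mathbf N+\mathbf B)$.

For skew-Hermitian $\mathbf S$, replacing $\mathbf U$ by $\mathbf Ue^{t\mathbf S}$ is equivalent to replacing $\mathbf N$ by $e^{t\mathbf S}\mathbf Ne^{-t\mathbf S}$. The derivative of $g$ at $t=0$ vanishes for all such $\mathbf S$. Hence $\mathbf N$ commutes with
$$\mathbf M=(\mathbf N+\mathbf B)^{-1}-(\mathbf N+\mathbf A)^{-1},$$
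and so $\mathbf M$ is diagonal.

By (11),
$$\mathbf T_{\mathbf Z}^{-1}=\mathbf I-\mathbf K(\mathbf N+\mathbf A)^{-1}\mathbf K^\dagger,\qquad\mathbf T(x_j)^{-1}=\mathbf I-\mathbf K(x_j^{-1}\mathbf I+\mathbf A)^{-1}\mathbf K^\dagger .$$
Choose $\mathbf Y=(\mathbf K^\dagger)^{-1}(\mathbf N+\mathbf A)$, and let $\mathbf e_j$ be the $j$-th coordinate vector. Since $(\mathbf N+\mathbf A)\mathbf e_j=(x_j^{-1}\mathbf I+\mathbf A)\mathbf e_j$,
$$\mathbf T(x_j)^{-1}\mathbf y_j=\mathbf y_j-\mathbf K\mathbf e_j=\mathbf T_{\mathbf Z}^{-1}\mathbf y_j .$$
Moreover,
$$\mathbf Y^\dagger\mathbf T_{\mathbf Z}^{-1}\mathbf Y=(\mathbf N+\mathbf A)(\mathbf A-\mathbf B)^{-1}(\mathbf N+\mathbf B)=\mathbf M^{-1}$$
is diagonal. Its determinant is the product of its diagonal entries, which gives $g=V(\mathbf Y,\mathbf x)$. ∎

### C. Proof of Proposition 4

*Proof:* Let $\theta_j=\mathbf u_j^\dagger\mathbf T(x_j)\mathbf u_j$. It is a maximum over a subspace of codimension $j-1$, so $\theta_j\ge\mu_j(x_j)$ by the Courant–Fischer theorem.

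Put $\mathbf y_j=\mathbf T(x_j)\mathbf u_j$. As $\mathbf u_j$ is an eigenvector of the compression of $\mathbf T(x_j)$ to that subspace, $\mathbf u_k^\dagger\mathbf y_j=0$ for $k>j$. Hence $\mathbf Y$ is triangular in the basis $(\mathbf u_j)$, with $|\det\mathbf Y|=\prod_j\theta_j$. Also, $\mathbf y_j^\dagger\mathbf T(x_j)^{-1}\mathbf y_j=\theta_j$. Thus $V=\sum_j\ln\theta_j\ge h(\mathbf p)$. The identity
$$\mathbf C^{1/2}\mathbf T(x)=(\boldsymbol\Phi+x\boldsymbol\Upsilon)(\boldsymbol\Phi+x\mathbf I)^{-1}\mathbf C^{1/2}$$
shows that step 3 coincides with (6), so $g\ge h(\mathbf p)$.

Conversely, let $\mathbf G$ be decorrelated. For each $k$, we have $\mathbf Z\preceq x_k\boldsymbol\Phi^{-1}+\mathbf E$, where $\mathbf E\succeq\mathbf 0$ has rank at most $k-1$. By (2), $\mathbf T_{x_k\boldsymbol\Phi^{-1}+\mathbf E}-\mathbf T(x_k)$ also has rank at most $k-1$. Weyl's inequality gives
$$\lambda_{2k}(\mathbf T_{\mathbf Z})\le\lambda_{2k-1}(\mathbf T_{\mathbf Z})\le\mu_k(x_k)$$
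whenever the indices are at most $n$. Summing logarithms, and using $\mu_k\ge1$, we obtain $g\le2h(\mathbf p)$.

Finally, for a decorrelated optimal precoder, add the inequalities $g\le2h$ and $g\le g_\Phi$ to obtain
$$2(R_0+g)\le2(R_0+h)+g_\Phi .$$
Dividing by $2(P_0+P)$ gives (9). ∎

### D. Proof of the Bound in Proposition 5

*Proof:* For $\mathbf W\succeq\mathbf 0$ and $c>0$, let
$$m_{\mathbf W}(c)=\max_{\mathbf z}\left[g(\mathbf W+\mathbf z\mathbf z^\dagger)-g(\mathbf W)-c\,\mathbf z^\dagger\boldsymbol\Phi\mathbf z\right].$$

*1) Several streams add no more than their best separate contributions:* Let $\mathbf F$ have $k$ columns, with $\mathbf F^\dagger\boldsymbol\Phi\mathbf F=\operatorname{diag}(\xi_j)$ and $\xi_1\ge\dots\ge\xi_k$. We claim that, for any $c_1,\dots,c_k>0$,
$$g(\mathbf W+\mathbf F\mathbf F^\dagger)-g(\mathbf W)\le\sum_{j\le k}\big(m_{\mathbf W}(c_j)+c_j\xi_j\big).\tag{12}$$
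The left side is $\sum_j\ln\tau_j$, where $\tau_1\ge\dots\ge\tau_k$ are the generalized eigenvalues of the pair
$$\mathbf I+\mathbf F^\dagger(\boldsymbol\Upsilon^{-1}+\mathbf W)^{-1}\mathbf F,\qquad\mathbf I+\mathbf F^\dagger(\mathbf I+\mathbf W)^{-1}\mathbf F .$$
The span of the first $j$ generalized eigenvectors contains a unit vector $\mathbf a$ whose first $j-1$ coordinates vanish. The vector $\mathbf z=\mathbf F\mathbf a$ satisfies $\mathbf z^\dagger\boldsymbol\Phi\mathbf z\le\xi_j$ and $g(\mathbf W+\mathbf z\mathbf z^\dagger)-g(\mathbf W)\ge\ln\tau_j$. Hence $\ln\tau_j\le m_{\mathbf W}(c_j)+c_j\xi_j$, which proves (12).

*2) An extra stream is worth no more than an existing one:* Let $\mathbf G$ be row-optimal, with $\eta=\eta(\mathbf G)>0$. For $j\le r$, define
$$c_j=\eta/\Lambda_j,\qquad\sigma_j=g(\mathbf Z)-g(\mathbf Z_j)-\eta p_j,\qquad S=g(\mathbf Z)-\eta P=P_0(\eta-\eta_0).$$
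The quantity $R_0+g-\eta(P_0+P)$ is zero at $\mathbf G$, and nonpositive after any single-stream change. Hence $m_{\mathbf Z_j}(c_j)=\sigma_j$.

Take any $\mathbf z$. Apply (12) with $\mathbf W=\mathbf Z_j$, both prices equal to $c_j$, and $\mathbf F$ a suitable unitary rotation of $[\mathbf z_j,\mathbf z]$. This gives
$$\sigma_j+\left[g(\mathbf Z+\mathbf z\mathbf z^\dagger)-g(\mathbf Z)-c_j\mathbf z^\dagger\boldsymbol\Phi\mathbf z\right]\le2\sigma_j,$$
and therefore
$$m_{\mathbf Z}(c_j)\le\sigma_j.\tag{13}$$

*3) The $\sigma_j$ sum to at most $S$:* Stationarity in $\mathbf z_j$ reads
$$\left[(\boldsymbol\Upsilon^{-1}+\mathbf Z)^{-1}-(\mathbf I+\mathbf Z)^{-1}\right]\mathbf z_j=c_j\boldsymbol\Phi\mathbf z_j.\tag{14}$$
Let $\mathbf F=[\mathbf z_1,\dots,\mathbf z_r]$, $\mathbf Q=(\mathbf I+\mathbf F^\dagger\boldsymbol\Upsilon\mathbf F)^{-1}$ and $\mathbf Q'=(\mathbf I+\mathbf F^\dagger\mathbf F)^{-1}$. Multiplying (14) by $\mathbf F^\dagger$, and using decorrelation, we obtain
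$$\mathbf Q'-\mathbf Q=\operatorname{diag}(\eta p_j).$$
Now $g(\mathbf Z)=\ln(\det\mathbf Q'/\det\mathbf Q)$, and Cramer's rule gives $g(\mathbf Z)-g(\mathbf Z_j)=\ln(1+\eta p_j/Q_{jj})$. Expanding in principal minors and applying the Hadamard–Fischer inequalities,
$$\det\mathbf Q'=\sum_{\mathcal I\subseteq\{1,\dots,r\}}\det\mathbf Q_{\mathcal I^c}\prod_{j\in\mathcal I}\eta p_j\ \ge\ \det\mathbf Q\prod_{j\le r}\left(1+\frac{\eta p_j}{Q_{jj}}\right).$$
Thus $\sum_j[g(\mathbf Z)-g(\mathbf Z_j)]\le g(\mathbf Z)$, that is,
$$\sum_{j\le r}\sigma_j\le S.\tag{15}$$

*4) Comparison with the optimum:* Let $\alpha_i\ge\beta_i$ be the ordered eigenvalues of $\mathbf Z^{1/2}\boldsymbol\Upsilon\mathbf Z^{1/2}$ and $\mathbf Z$, respectively. The function
$$\varphi(t)=g(t\mathbf Z)=\sum_i\left[\ln(1+t\alpha_i)-\ln(1+t\beta_i)\right]$$
has $\varphi'''\ge0$, so $\varphi'$ is convex. By (14), $\varphi'(1)=\eta P$. Hence
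$$g(2\mathbf Z)=\int_0^2\varphi'(t)\,dt\ge2\eta P.\tag{16}$$

Let $\mathbf Z^\star$ and $P^\star$ belong to a decorrelated optimal precoder. The concavity of $g$, followed by (12), (13) and (15), gives
$$\tfrac12g(\mathbf Z^\star)+\tfrac12g(2\mathbf Z)\le g\left(\mathbf Z+\tfrac12\mathbf Z^\star\right)\le g(\mathbf Z)+S+\tfrac12\eta P^\star .$$
With (16), this yields $g(\mathbf Z^\star)-\eta P^\star\le4S$. Since $\eta\le\eta^\star$,
$$P_0(\eta^\star-\eta_0)=g(\mathbf Z^\star)-\eta^\star P^\star\le4S=4P_0(\eta-\eta_0).\qquad∎$$

### E. Proof of Proposition 6

*Proof:* Let $(\mathbf R,\mathbf G)$ be jointly optimal, with relay power $P$ and added rate $g$. Put $\gamma_j=\lambda_j(\mathbf C)$. As $\boldsymbol\Upsilon\preceq\boldsymbol\Phi$, we have $\operatorname{tr}(\mathbf G\boldsymbol\Upsilon\mathbf G^\dagger)\le P$. Applying (4) with $\boldsymbol\Upsilon$ in place of $\boldsymbol\Phi$ gives powers with $\sum p_j\le P$ such that, for $x_j=\Lambda_jp_j$,
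$$g\le\sum_j\ln\left(1+\frac{x_j\gamma_j}{1+\gamma_j+x_j}\right).$$

Consider the source precoder $\mathbf R'=\mathbf R(\mathbf I+\mathbf J)^{-1/2}$, which uses no more power than $\mathbf R$. Its matrices satisfy $\boldsymbol\Phi'=\mathbf I+\mathbf C$ and $\mathbf J'=\mathbf J(\mathbf I+\mathbf J)^{-1}\preceq\mathbf I$. Hence $\mathbf C'\succeq\mathbf C/2$, so that $\boldsymbol\Phi'\preceq\mathbf I+2\mathbf C'$ and $\gamma_j'\ge\gamma_j/2$. With the same powers $p_j$, the structure $\mathbf G^+$ for $\mathbf R'$ adds a rate of at least
$$\sum_j\ln\left(1+\frac{x_j\gamma_j'}{1+2\gamma_j'+x_j}\right)\ge\sum_j\ln\left(1+\frac12\cdot\frac{x_j\gamma_j}{1+\gamma_j+x_j}\right)\ge\frac g2 .$$
Therefore $\eta^{\star\star}\le\eta_0(\mathbf R)+2\eta^+(\mathbf R')\le3\max_{\mathbf R}\eta^+(\mathbf R)$. ∎

## REFERENCES

[1] F. Héliot and R. Tafazolli, "Optimal energy-efficient source and relay precoder design for cooperative MIMO-AF systems," *IEEE Trans. Signal Process.*, vol. 66, 2018.

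[2] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, no. 4, pp. 1398–1407, Apr. 2007.

[3] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, no. 6, pp. 2593–2604, Jun. 2007.

[4] A. Zappone, P. Cao, and E. A. Jorswieck, "Energy efficiency optimization in relay-assisted MIMO systems with perfect and statistical CSI," *IEEE Trans. Signal Process.*, vol. 62, no. 2, pp. 443–457, Jan. 2014.

[5] G. Taricco, "Information rate optimization for non-regenerative MIMO relay networks with a direct link," arXiv:2104.05236, 2021.

[6] M. Dong, M. Hajiaghayi, and B. Liang, "Optimal unitary linear processing for amplify-and-forward cooperative OFDM systems," arXiv:1003.4302, 2010.

[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge, UK: Cambridge Univ. Press, 2013.

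[8] Y. Rong and F. Gao, "Optimal beamforming for non-regenerative MIMO relays with direct link," *IEEE Commun. Lett.*, vol. 13, no. 12, pp. 926–928, Dec. 2009.

[9] A. Nikolov and M. Singh, "Maximizing determinants under partition constraints," in *Proc. ACM STOC*, 2016.

[10] M. Fiedler, "Bounds for the determinant of the sum of Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 30, pp. 27–31, 1971.

[11] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, pp. 73–87, 1978.
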